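# A Markov chain with nonnegative coarse Ricci curvature and no equilibrium measure on a space with weak\* normal structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Veysseire proved that a Markov chain with nonnegative coarse Ricci curvature, an attractive point and sub-Gaussian steps has an equilibrium measure when closed balls are compact. We construct a separable, non-reflexive dual Banach space with weak\* normal structure that carries such a chain with no equilibrium measure. Hence the weak\* form of Kirk's fixed point theorem does not extend to Markov kernels. On the same space, existence is restored if the transitions can be coupled three at a time without increasing the mean perimeter.

## Introduction

A Markov chain has nonnegative coarse Ricci curvature if its steps from any two points can be coupled without increasing their mean distance [O]. Veysseire [V] showed that an attractive point and sub-Gaussian steps then force every equilibrium measure to be concentrated. That estimate does not involve the dimension. His existence result [V, Proposition 5], on the other hand, assumes that closed balls are compact, which excludes all infinite-dimensional Banach spaces. We ask how far this assumption can be relaxed.

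A classical example shows that it cannot simply be dropped.

**Example 1.** On $c_0$, let $T(x)=(1,\bar x_1,\bar x_2,\dots)$, where $\bar t$ is the point of $[-1,1]$ nearest to $t$. The deterministic chain $P_x=\delta_{T(x)}$ has nonnegative curvature and enters the unit ball in one step. An equilibrium measure would be carried by $(1,1,\dots)$, which is not in $c_0$.

A deterministic chain with nonnegative curvature is just a nonexpansive map. So this example, like those of Lim [L] and Alspach [A], only reflects the failure of a fixed point theorem. It suggests replacing compactness by a hypothesis that guarantees fixed points. The classical one is Kirk's: a nonexpansive self-map of a nonempty weakly, or weak\*, compact convex set with normal structure has a fixed point [K, GK]. Fixed point methods do sometimes pass to measures. For instance, on the $W_2$ space over a separable Hilbert space, an asymptotically regular nonexpansive map with a bounded orbit has a fixed point [NS, Theorem 6.9].

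We show that the weak\* form of Kirk's hypothesis does not suffice. The obstruction is that curvature couples only two starting points at a time. On our space, a three-point version of nonnegative curvature gives an equilibrium measure, and the two-point version does not. It is well known that optimal pairwise couplings need not come from one joint coupling (see [AS]), but we know of no earlier example where this decides the existence of an equilibrium. The example also shows that a simple existence criterion, in terms of the radius on which the curvature is positive, has the best possible radius.

Other existence criteria without local compactness assume a form of recurrence or of strict contraction [S, HMS]. For the separate question of extending Kirk's theorem to set-valued maps, see [DG].

## 1. The existence theorems

Let $(M,d)$ be a complete separable metric space. We assume that it is $\varepsilon$-geodesic: any two points are joined by a finite sequence of steps of length at most $\varepsilon$ whose lengths add up to their distance. Let $P$ be a transition kernel with finite first moments. As in [O, V], put
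$$\kappa(x,y)=1-\frac{W_1(P_x,P_y)}{d(x,y)},\qquad K_\varepsilon(x)=\inf_{0<d(x,y)\le\varepsilon}\kappa(x,y).$$
The hypotheses of [V, Theorem 3 and Proposition 5] are the following.

- **(H1)** There are $x_0\in M$ and $\rho>0$ such that $W_1(\delta_{x_0},P_x)\le d(x,x_0)-\rho$ whenever $\varepsilon<d(x,x_0)\le2\varepsilon$.
- **(H2)** There is a non-increasing $K:\mathbb R_+\to\mathbb R_+$ such that $K_\varepsilon(x)\ge K(d(x,x_0))$ for all $x$.
- **(H3)** There is $s>0$ such that $\mathbb E_{P_x}[e^{\lambda f}]\le e^{\lambda\mathbb E_{P_x}[f]+\lambda^2s^2/2}$ for all $x$, all $\lambda\in\mathbb R$ and all $1$-Lipschitz $f$.

By [O], (H2) implies $W_1(\mu P,\nu P)\le W_1(\mu,\nu)$ for all $\mu,\nu$ with finite first moments.

**Definition 2.** Let $\operatorname{per}(x,y,z)=d(x,y)+d(y,z)+d(x,z)$. Let $W_\triangle(\mu,\nu,\eta)$ be the infimum of $\mathbb E\operatorname{per}(X,Y,Z)$ over all couplings of $\mu,\nu,\eta$. The *three-point condition* is

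- **(H4)** $W_\triangle(P_x,P_y,P_z)\le\operatorname{per}(x,y,z)$ for all $x,y,z$.

A dual Banach space has *weak\* normal structure* if every weak\* compact convex set $C$ of positive diameter contains a point $c$ with $\sup_{x\in C}\|x-c\|<\operatorname{diam}C$.

**Theorem 3.** *There is a separable dual Banach space $E$ with the following properties.*

*(a) $E$ has weak\* normal structure.*

*(b) Every kernel on $E$ satisfying (H1)–(H4) has an equilibrium measure.*

*(c) Let $\varepsilon,\rho,s>0$. Let $K:\mathbb R_+\to[0,1)$ be non-increasing, with $K(R)=0$ for some $0\le R<\varepsilon-\rho$. Then some kernel on $E$ satisfies (H1)–(H3) with these data, has all its transitions carried by one ball, and has no equilibrium measure.*

The requirement that $K$ vanish somewhere cannot be removed, because of the following variant of the weak Harris theorem of [HMS].

**Proposition 4.** *Assume (H1)–(H3), and that $K(R)>0$ for some $R>\varepsilon$. Then there is a unique equilibrium measure, whether or not the balls of $M$ are compact.*

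**Remark 5.** Since $\rho$ may be arbitrarily small, Theorem 3(c) shows that the radius $\varepsilon$ in Proposition 4 cannot be lowered.

**Remark 6.** The space $E$ is not reflexive. In a reflexive space, every nonexpansive self-map of a nonempty closed bounded convex set has a fixed point [OA]. We do not know whether the chain in (c) can be built on a reflexive space.

We start with a consequence of (H1)–(H3) that is essentially in [V]. Let $B$ be the closed ball of radius $\varepsilon$ around $x_0$. If $x\notin B$, an $\varepsilon$-geodesic from $x_0$ to $x$ meets the annulus of (H1), so $W_1(\delta_{x_0},P_x)\le d(x,x_0)-\rho$. If $x\in B$, then $W_1(\delta_{x_0},P_x)\le\varepsilon+W_1(\delta_{x_0},P_{x_0})$. Put $L(x)=e^{\rho d(x,x_0)/s^2}$ and $\gamma=e^{-\rho^2/(2s^2)}$. By (H3), there is $b\ge1$ such that
$$PL\le\gamma L\ \text{ outside }B,\qquad PL\le b\ \text{ on }B.\tag{1}$$
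So the convex set of probability measures
$$\mathcal K_0=\Big\{\nu:\int L\,d\nu\le \frac b{1-\gamma}\Big\}$$
contains $\delta_{x_0}$ and is mapped into itself by $P$.

Call a sequence $(\mu_n)$ *almost invariant* if $W_1(\mu_n,\mu_nP)\to0$. Let $A_n=\frac1n\sum_{t=0}^{n-1}P^t$. For $\nu\in\mathcal K_0$, the sequence $(\nu A_n)$ is almost invariant, since $W_1(\nu A_n,\nu A_nP)\le\frac1nW_1(\nu,\nu P^n)$ and first moments are bounded on $\mathcal K_0$.

**Proof of Proposition 4.** Put $\delta=R-\varepsilon$. Let $x\in B$ and $y\in M$. Along an $\varepsilon$-geodesic from $x$ to $y$, the steps that start within $\delta$ of $x$ have curvature at least $K(R)$. Their total length is at least $d(x,y)\wedge\delta$. Hence
$$W_1(P_x,P_y)\le d(x,y)-K(R)\,(d(x,y)\wedge\delta).\tag{2}$$

Take $\alpha,\beta\in\mathcal K_0$ and let $a=W_1(\alpha,\alpha P)+W_1(\beta,\beta P)$. Run two chains $X_t,Y_t$ from $\alpha,\beta$, coupled optimally at time $0$ and at each step. This can be done measurably [Vi, Corollary 5.22]. Let $D_t=d(X_t,Y_t)$, and let $\tau$ be the first time $t\ge0$ at which $X_t\in B$. By (1), $\mathbb P(\tau\ge T)\le\gamma^Tb/(1-\gamma)$.

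We have $\mathbb ED_T\ge W_1(\alpha P^T,\beta P^T)\ge\mathbb ED_0-Ta$. Since $D_t$ is a supermartingale, (2) gives
$$K(R)\,\mathbb E[(D_\tau\wedge\delta)\mathbf 1_{\tau<T}]\le Ta.$$
The process $D_t\wedge\delta$ is also a supermartingale. Writing $\widetilde W$ for the Wasserstein distance of the metric $d\wedge\delta$, we get
$$\widetilde W(\alpha,\beta)\le Ta+\mathbb E[D_T\wedge\delta]\le Ta+\frac{Ta}{K(R)}+\frac{\delta\gamma^Tb}{1-\gamma}.\tag{3}$$
Therefore $(\delta_{x_0}A_n)$ is Cauchy for the complete metric $\widetilde W$. Its limit is invariant because $P$ is Feller.

Finally, every equilibrium measure $\pi$ lies in $\mathcal K_0$. Indeed, for $c>0$, (1) gives $\int L\wedge c\,d\pi\le\int(\gamma^tL+\frac b{1-\gamma})\wedge c\,d\pi$, and we let $t\to\infty$ and then $c\to\infty$. So (3) with $a=0$ gives uniqueness. $\square$

We now construct $E$. For $i\ge1$, call $V_i=\{i\}\times\mathbb Z/2^i\mathbb Z$ the *level* $i$, and let $V=\bigcup_iV_i$. For $i<j$, join $(i,u)$ and $(j,u')$ by an edge when
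$$u'\equiv u+1\pmod{2^i}.\tag{4}$$

A function $\varphi:V\to\{-1,0,1\}$ is *admissible* if it is nonzero at no more than one vertex of each level, and no edge joins a vertex where $\varphi=1$ to one where $\varphi=-1$. An admissible function stays admissible if we change its sign or replace some of its values by $0$. Put
$$E=\Big\{x\in\mathbb R^V:\ |x|:=\sum_i\max_{v\in V_i}|x(v)|<\infty\Big\},\qquad\|x\|=\max_{\varphi\text{ admissible}}\langle\varphi,x\rangle.$$
The maximum is attained because the admissible functions form a compact set for pointwise convergence. The edge condition is empty when $\varphi\ge0$, so
$$\sum_i\max_{v\in V_i}x(v)^+\le\|x\|.\tag{5}$$
In particular $\frac12|x|\le\|x\|\le|x|$.

Thus $E$ is a renorming of the dual of the $c_0$-sum of the spaces $\ell_1(V_i)$, and it is separable. The new norm is a supremum of finitely supported functionals, so it is a dual norm. On bounded sets, weak\* convergence is coordinatewise convergence.

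For a set $I$ of levels, let $x_I$ agree with $x$ on those levels and vanish elsewhere. Then $\|x_I\|\le\|x\|$. We write $x_{\le m}$ and $x_{>m}$ with the obvious meanings.

Parts (a) and (b) of Theorem 3 both rest on the next inequality.

**Lemma 7.** *Let $p<q$ be positive integers. Let $w,x,y,z\in E$ be supported on the intervals of levels $(p,q]<I_1<I_2<I_3$ respectively, and put*
$$\Delta=\operatorname{per}(x,y,z)-\|x\|-\|y\|-\|z\|.$$
*Then*
$$\|w\|\le\|z-w\|-\|z\|+2^{-p}\|z\|+2^q\Delta.$$

**Proof.** For each $f\in\{w,x,y,z\}$, choose an admissible $\varphi_f$, vanishing where $f$ does, with $\langle\varphi_f,f\rangle=\|f\|$. By maximality, $\varphi_ff\ge0$ pointwise.

Let $G=\mathbb Z/2^q\mathbb Z\times\{-1,1\}$, and define $\sigma:G\to G$ by $\sigma(u,e)=(u+1,e)$. For $f\in\{x,y,z\}$, give each vertex $v=(j,u)$ in the support of $\varphi_f$ the *label* $(u\bmod2^q,\varphi_f(v))\in G$. Let $\lambda_f$ be the measure on $G$ obtained by placing mass $|f(v)|$ at the label of each such $v$. Its total mass is $\|f\|$. We write $\sigma\lambda$ for the image of $\lambda$ under $\sigma$, and $|\cdot|_1$ for the $\ell_1$ norm on $G$.

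Suppose that $f$ precedes $g$ in the list $w,x,y,z$, and that $\psi$ is obtained from $\varphi_f$ by replacing some values by $0$. Suppose also that $S\subset G$ contains the label of every vertex $v'$ in the support of $\varphi_g$ that has a neighbour $v$ with $\psi(v)=\varphi_g(v')$. Let $\chi$ be $\varphi_g$ set to $0$ at the vertices with labels in $S$. Then $\chi-\psi$ is admissible. Testing it against $g-f$ gives
$$\|g-f\|\ge\|g\|-\lambda_g(S)+\langle\psi,f\rangle.\tag{6}$$

First let $f,g\in\{x,y,z\}$. Take $S=\{\sigma\lambda_f>\lambda_g\}$, and let $\psi$ keep the vertices with labels in $\sigma^{-1}S$. These vertices have levels above $q$, so the congruence (4) also holds modulo $2^q$, and the assumption on $S$ is satisfied. We have $\langle\psi,f\rangle=\sigma\lambda_f(S)$. So (6) bounds the mass of the positive part of $\sigma\lambda_f-\lambda_g$ by $\|g-f\|-\|g\|$. This signed measure has total mass $\|f\|-\|g\|$, and therefore
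$$|\sigma\lambda_f-\lambda_g|_1\le2\|g-f\|-\|f\|-\|g\|.$$
We add these inequalities for the three pairs. Since $\sigma$ preserves $|\cdot|_1$,
$$|\sigma\lambda_z-\lambda_z|_1\le|\lambda_z-\sigma\lambda_x|_1+|\sigma\lambda_x-\lambda_y|_1+|\sigma\lambda_y-\lambda_z|_1\le2\Delta.$$
Let $\bar\lambda$ be the average of $\sigma^k\lambda_z$ over $0\le k<2^q$. Then $|\lambda_z-\bar\lambda|_1\le2^q\Delta$, and $\bar\lambda$ is uniform on each of the two orbits of $\sigma$.

Now take $f=w$, $g=z$ and $\psi=\varphi_w$. Let $S$ be the union, over the vertices $(i,u)$ in the support of $\psi$, of the sets
$$\{(u',\psi(i,u))\in G:\ u'\equiv u+1\ (\mathrm{mod}\ 2^i)\}.$$
There is at most one such vertex for each $i\in(p,q]$. So $S$ contains at most a fraction $\sum_{i>p}2^{-i}=2^{-p}$ of each orbit. Hence $\lambda_z(S)\le2^{-p}\|z\|+2^q\Delta$, and (6) gives the claim. $\square$

**Proof of Theorem 3(a).** Suppose that $C$ is weak\* compact and convex, has diameter $D>0$, and satisfies $\sup_{x\in C}\|x-c\|=D$ for all $c\in C$.

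We first make the usual choice of a diametral sequence. Let $(c_k)$ be norm dense in $C$. Choose $x_n\in C$ at distance at least $D-n^{-2}$ from $\frac1n\sum_{k\le n}c_k$. Then $\|x_n-c_k\|\ge D-\frac1n$ for $k\le n$, so $\|x_n-c\|\to D$ for every $c\in C$. After extracting a subsequence and translating $C$, we may assume that $x_n\to0\in C$ coordinatewise. Thus $\|x_n\|\to D$.

Fix $c\in C$, $q>1$ and $\delta>0$. Truncating three sufficiently sparse terms of $(x_n)$, we find $x,y,z$ supported on intervals $I_1<I_2<I_3$ above $q$, with $\|c_{I_3}\|\le\delta$. Each of them can be taken within $\delta$ of $C$ and of norm in $[D-\delta,D]$. Then $\Delta\le9\delta$. For $w=c_{(1,q]}$ we have
$$z-w=(z-c)_{(1,q]\cup I_3}+c_{I_3},$$
so $\|z-w\|\le D+2\delta$. Lemma 7 with $p=1$ gives $\|w\|\le D/2+(3+9\cdot2^q)\delta$.

Letting $\delta\to0$ and then $q\to\infty$, we get $\|c_{>1}\|\le D/2$ for all $c\in C$. This contradicts $\|(x_n)_{>1}\|\to D$. $\square$

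For part (b), fix a kernel on $E$ satisfying (H1)–(H4). We regard measures on $E$ as measures on $\mathbb R^V$ with the product topology, which induces the same Borel sets on $E$ as the norm. We write $\rightharpoonup$ for weak convergence of measures on $\mathbb R^V$. Extended by $+\infty$ outside $E$, the function $L$ has compact sublevel sets in $\mathbb R^V$. By Prokhorov's theorem, $\mathcal K_0$ is compact and metrizable for $\rightharpoonup$.

Put $N_I(\nu)=\int\|x_I\|\,d\nu$. This is a $1$-Lipschitz function of $\nu$ for $W_1$, and $N_{>m}(\nu)$ decreases to $0$ as $m\to\infty$. The norm is uniformly integrable on $\mathcal K_0$. So if $\mu_n\rightharpoonup\mu$ in $\mathcal K_0$, the laws of $x_{\le m}$ converge in $W_1$ for each $m$. In particular, $N_I(\mu_n)\to N_I(\mu)$ for finite $I$.

Say that a sequence $(\mu_n)$ in $\mathcal K_0$ *has limit $(\mu,r)$* if $\mu_n\rightharpoonup\mu$ and $W_1(\mu_n,\mu)\to r$. Every sequence in $\mathcal K_0$ has a subsequence with a limit. For a sequence with limit $(\mu,r)$ and for every $m$,
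$$r\le\liminf_nN_{>m}(\mu_n)\le\limsup_nN_{>m}(\mu_n)\le r+N_{>m}(\mu).\tag{7}$$
The last inequality is the Lipschitz property. For the first, note that for $m'\ge m$,
$$W_1(\mu_n,\mu)\le N_{>m}(\mu_n)+N_{>m'}(\mu)+o(1)\qquad(n\to\infty),$$
and let $m'\to\infty$.

**Lemma 8.** *In $\mathcal K_0$, let $(\nu_k)$ have limit $(\nu,r')$ and let $\mu_n\rightharpoonup\mu$. Assume that $\limsup_nW_1(\nu_k,\mu_n)\le r$ for every $k$. Then*
$$r'\le r,\qquad\limsup_nW_1(\nu,\mu_n)\le r,\qquad\limsup_k\limsup_nW_\triangle(\nu,\nu_k,\mu_n)\le3r.$$

**Proof.** Let $\delta>0$, and choose $m$ with $N_{>m}(\nu)<\delta$ and $N_{>m}(\mu)<\delta$. For every large $k$, (7) gives $|N_{>m}(\nu_k)-r'|<\delta$, and we can couple $X\sim\nu$ with $Y\sim\nu_k$ so that $\mathbb E\|X-Y_{\le m}\|<\delta$. In particular, $\mathbb E\|X-Y\|<r'+2\delta$.

Fix such a $k$. Choose $m'>m$ with $N_{>m'}(\nu_k)<\delta$, and put $I=(m,m']$. For every large $n$ we have $N_I(\mu_n)<\delta$, and we can glue on a variable $Z\sim\mu_n$ with $\mathbb E\|Y-Z\|<r+\delta$. The identities
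$$Y_{>m}=(Y-Z)_I+Z_I+Y_{>m'},\qquad Y_{\le m}-Z=(Y-Z)_{I^c}-Z_I-Y_{>m'}$$
give $r'<r+4\delta$ and $\mathbb E\|X-Z\|<r+4\delta$. All three claims follow as $\delta\to0$. $\square$

**Proof of Theorem 3(b).** We begin with the minimal set argument of Kirk, Goebel and Karlovitz (see [GK]), applied to measures. By Zorn's lemma, there is a minimal nonempty compact convex set $\mathcal K\subset\mathcal K_0$ with $\mathcal KP\subset\mathcal K$. Take an almost invariant sequence $(\mu_n)$ in $\mathcal K$ with a limit $(\mu,r)$. We will show that $r=0$. Then $\mu_n\to\mu$ in $W_1$, and so $\mu P=\mu$.

The set of $\nu\in\mathcal K$ with $\limsup_nW_1(\nu,\mu_n)\le r$ contains $\mu$. It is convex and mapped into itself by $P$, and it is closed by Lemma 8. By minimality,
$$\limsup_nW_1(\nu,\mu_n)\le r\qquad\text{for all }\nu\in\mathcal K.\tag{8}$$
If another almost invariant sequence in $\mathcal K$ has limit $(\nu,r')$, then $r'\le r$ by Lemma 8, and so $r'=r$ by symmetry. In particular, some subsequence $(\alpha_t)$ of $(\mu A_t)$ has a limit of the form $(\alpha,r)$.

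Next we use (H4). The functional $W_\triangle$ is jointly convex. By gluing, it is $2$-Lipschitz for $W_1$ in each argument. If $(X,Y,Z)$ takes finitely many values and has marginals $\beta_1,\beta_2,\beta_3$, then convexity and (H4) give
$$W_\triangle(\beta_1P,\beta_2P,\beta_3P)\le\mathbb E\operatorname{per}(X,Y,Z).$$
Approximation in $L^1$ extends this to all integrable triples. So $P$ does not increase $W_\triangle$, and by convexity neither does $A_t$.

Lemma 8 with $\nu_k=\mu_k$ gives $\limsup_k\limsup_nW_\triangle(\mu,\mu_k,\mu_n)\le3r$. For fixed $t$, we also have $W_1(\mu_kA_t,\mu_k)\to0$ as $k\to\infty$. Hence
$$\limsup_k\limsup_nW_\triangle(\alpha_t,\mu_k,\mu_n)\le3r\qquad\text{for every }t.\tag{9}$$

Fix $\nu\in\mathcal K$, positive integers $p<q$, and $\delta>0$. Using (7), (8) and (9), we make the following choices in order.

1. Choose $m_0\ge q$ with $N_{>m_0}(\mu)<\delta$ and $N_{>m_0}(\nu)<\delta$.
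2. Choose $t$ with $N_{>m_0}(\alpha_t)>r-\delta$. Then choose $m_1>m_0$ with $N_{>m_1}(\alpha_t)<\delta$.
3. Choose $k$ with $N_{(m_0,m_1]}(\mu_k)<\delta$, $N_{>m_1}(\mu_k)>r-\delta$ and $\limsup_nW_\triangle(\alpha_t,\mu_k,\mu_n)<3r+\delta$. Then choose $m_2>m_1$ with $N_{>m_2}(\mu_k)<\delta$.
4. Choose $n$ with
$$N_{(m_0,m_2]}(\mu_n)<\delta,\qquad|N_{>m_2}(\mu_n)-r|<\delta,\qquad N_{(p,q]}(\mu_n)<N_{>p}(\mu)+\delta,$$
$$W_\triangle(\alpha_t,\mu_k,\mu_n)<3r+\delta,\qquad W_1(\nu,\mu_n)<r+\delta.$$

By gluing, there are $X,Y,Z,U$ with laws $\alpha_t,\mu_k,\mu_n,\nu$ such that $\mathbb E\operatorname{per}(X,Y,Z)<3r+\delta$ and $\mathbb E\|U-Z\|<r+\delta$. We apply Lemma 7 to the random vectors
$$w=(U-Z)_{(p,q]},\qquad x=X_{(m_0,m_1]},\qquad y=Y_{(m_1,m_2]},\qquad z=Z_{>m_2}.$$

In $L^1$, the vectors $x,y,z$ are within $\delta,2\delta,\delta$ of $X_{>m_0},Y_{>m_0},Z_{>m_0}$ respectively. So $\mathbb E\operatorname{per}(x,y,z)\le3r+9\delta$. Their mean norms are at least $r-2\delta$, $r-2\delta$ and $r-\delta$. Thus $\mathbb E\Delta\le14\delta$. Moreover,
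$$z-w=(Z-U)_{(p,q]\cup(m_2,\infty)}+U_{>m_2},$$
so $\mathbb E\|z-w\|\le r+2\delta$. Taking expectations in Lemma 7 gives
$$\mathbb E\|w\|\le3\delta+2^{-p}(r+\delta)+14\cdot2^q\delta.$$

We also have $N_{(p,q]}(\nu)\le\mathbb E\|w\|+N_{>p}(\mu)+\delta$. Letting $\delta\to0$ and then $q\to\infty$, we obtain
$$N_{>p}(\nu)\le2^{-p}r+N_{>p}(\mu)\qquad\text{for all }\nu\in\mathcal K.$$
Apply this to the terms of $(\mu_n)$. By (7), $r\le2^{-p}r+N_{>p}(\mu)$ for every $p$. Hence $r=0$. $\square$

## 2. Some examples

The first example shows the scope of Theorem 3(b). The second proves Theorem 3(c).

**Example 9 (Iterated random maps).** Let $P_x$ be the law of $f(x)$, where $f:E\to E$ is a random map with $\mathbb E\|f(x)-f(y)\|\le\|x-y\|$ for all $x,y$.

The coupling $(f(x),f(y),f(z))$ gives (H4). So every such chain that satisfies (H1)–(H3) has an equilibrium measure. This covers deterministic chains, and chains $x\mapsto T(x)+\xi$ with $T$ nonexpansive and independent additive noise $\xi$. No counterexample on $E$ can therefore be built in the manner of Example 1.

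**Example 10 (A chain with no equilibrium measure).** Let $(e_v)_{v\in V}$ be the coordinate vectors of $E$, and let $\eta_i$ be the uniform measure on $\{e_v:v\in V_i\}$. For $x\in E$ and $i\ge1$, put
$$g_i(x)=\max_{v\in V_i}x(v)^+,\qquad S_i=g_1+\dots+g_i,\qquad\omega_i=(S_i\wedge1)-(S_{i-1}\wedge1),$$
where $S_0=0$. Let $\omega_0=1-\sum_{i\ge1}\omega_i$, and define
$$P_x=\sum_{i\ge0}\omega_i(x)\,\eta_{i+1}.$$

We first check that the curvature is nonnegative. By definition of the norm, $\|e_v\|=1$, and $\|e_v-e_{v'}\|=1$ when $v$ and $v'$ are neighbours. If $i<j$ and $u'$ is uniform modulo $2^j$, then $u'-1$ is uniform modulo $2^i$. This couples $\eta_i$ and $\eta_j$ along edges, so $W_1(\eta_i,\eta_j)\le1$. Consequently $W_1(P_x,P_y)$ is at most the total variation distance between $\omega(x)$ and $\omega(y)$. Passing to complements if necessary, that distance equals
$$\sup_I\Big|\sum_{i\in I}\big(\omega_i(x)-\omega_i(y)\big)\Big|,$$
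where $I$ runs over the finite subsets of $\{1,2,\dots\}$.

Fix $I\subset\{1,\dots,n\}$. The sum $\sum_{i\in I}\omega_i$ is a continuous piecewise affine function of $(g_1,\dots,g_n)\in\mathbb R_+^n$. Where $S_n\le1$, it equals $\sum_{i\in I}g_i$. Where $S_{m-1}\le1\le S_m$ with $m\le n$, it equals
$$\sum_{i<m,\ i\in I}g_i\quad\text{if }m\notin I,\qquad\qquad1-\sum_{i<m,\ i\notin I}g_i\quad\text{if }m\in I.$$
So its linear part is always $\pm\sum_{i\in J}g_i$ for some set $J$. By (5), $|\sum_{i\in J}(g_i(x)-g_i(y))|\le\|x-y\|$ for every $J$. Integrating along the segment from $g(x)$ to $g(y)$, we conclude that
$$W_1(P_x,P_y)\le\min(1,\|x-y\|).\tag{10}$$

Suppose now that $\pi$ is an equilibrium measure. It is carried by the vectors $e_v$, since every $P_x$ is. For $v\in V_i$ we have $P_{e_v}=\eta_{i+1}$. So $\pi$ gives mass $0$ to level $1$, and gives level $i+1$ the same mass as level $i$. Its total mass would be $0$, which is impossible.

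**Proof of Theorem 3(c).** For $h>0$, let $P^h_x$ be the law of $hY$, where $Y\sim P_{x/h}$. This kernel has no equilibrium measure, and its transitions are carried by the sphere of radius $h$ around $0$. By (10), $W_1(P^h_x,P^h_y)\le\min(h,\|x-y\|)$.

Fix $v_1\in V_1$. On the half-space $\{x(v_1)\ge h\}$ we have $\omega_1(x/h)=1$, so $P^h_x$ does not depend on $x$ there. Choose $\ell$ with $R<\ell<\varepsilon-\rho$, and put $x_0=\ell e_{v_1}$. We check the three hypotheses for small $h$.

For (H1), we have $W_1(\delta_{x_0},P^h_x)\le\ell+h\le\varepsilon-\rho$ for all $x$.

For (H2), the curvature is nonnegative everywhere, so we only need to consider $\|x-x_0\|\le R$. Then $x(v_1)\ge\ell-R>h$. For any $y\ne x$, either $P^h_y=P^h_x$ or $\|x-y\|>\ell-R-h$. In both cases
$$\kappa(x,y)\ge1-\frac h{\ell-R-h},$$
which is at least $K(0)$ for small $h$.

For (H3), a $1$-Lipschitz function varies by at most $2h$ on the support of $P^h_x$. Hoeffding's lemma gives the required bound as soon as $h\le s$. $\square$

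Example 10 is a randomized form of Lim's map $x\mapsto(1-\sum_ix_i,x_1,x_2,\dots)$ on $\ell_1$ with the norm $\max(|x^+|_1,|x^-|_1)$ [L]. Lim's map moves along an infinite set of points at mutual distance $1$. If we removed the "$+1$" from (4), the vectors $e_{(i,0)}$ would form such a set, and they would span his space. With the "$+1$", the graph has no triangle, since a triangle whose lowest vertex is $(i,u)$ would give $u+1\equiv u+2\pmod{2^i}$. Any two of the measures $\eta_i$ can still be coupled at distance $1$, which is all that the curvature requires. But every coupling of three of them has perimeter at least $4$.

## References

[A] D. E. Alspach. A fixed point free nonexpansive map. *Proc. Amer. Math. Soc.* 82 (1981), 423–424.

[AS] O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. Preprint, 2019.

[DG] T. Domínguez Benavides and B. Gavira. Does Kirk's theorem hold for multivalued nonexpansive mappings? *Fixed Point Theory Appl.* (2010), Article ID 546761.

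[GK] K. Goebel and W. A. Kirk. *Topics in Metric Fixed Point Theory*. Cambridge University Press, 1990.

[HMS] M. Hairer, J. C. Mattingly and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields* 149 (2011), 223–259.

[K] W. A. Kirk. A fixed point theorem for mappings which do not increase distances. *Amer. Math. Monthly* 72 (1965), 1004–1006.

[L] T.-C. Lim. Asymptotic centers and nonexpansive mappings in conjugate Banach spaces. *Pacific J. Math.* 90 (1980), 135–143.

[NS] E. Naldi and G. Savaré. Weak topology and Opial property in Wasserstein spaces, with applications to gradient flows and proximal point algorithms of geodesically convex functionals. arXiv:2104.06121.

[O] Y. Ollivier. Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.* 256 (2009), 810–864.

[OA] OpenAI. Fixed points of nonexpansive maps in reflexive Banach spaces. Preprint, September 2026, github.com/openai/math.

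[S] T. Szarek. Feller processes on non-locally compact spaces. arXiv:math/0512221.

[V] L. Veysseire. A concentration theorem for the equilibrium measure of Markov chains with nonnegative coarse Ricci curvature. arXiv:1203.2897.

[Vi] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
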